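# On the Capacity of Shotgun Sequencing with Erasures under Optimal Processing of Each Read

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shotgun sequencing channel with erasures, fragments of length $L=\bar L\log n$, with $\bar L>1$, are sampled at a constant coverage depth from a binary string of length $n$. Each symbol of each fragment is then erased independently with probability $\delta$. We ask how far the achievable rates can be raised if each fragment may be mapped to $L$ other bits before the erasures act. We determine the resulting capacity in closed form: it is the probability that a finite dam with Poisson inflow is nonempty, and is given by Erlang's M/D/1 formula. Almost every invertible binary matrix, applied to all fragments alike, attains it, with polynomial-time decoding at each fixed rate below capacity. A strong converse holds even for nonlinear and adaptively chosen maps. The same formula gives the capacity when each read is compressed separately to $(1-\delta)L$ bits. For $0<\delta<1$ and $\bar L(1-\delta)>1$, processing strictly increases the capacity, and the supremum of the gain is a factor $e/(e-1)$. The converse also shows that a previously stated achievable rate for the unprocessed channel is too large for some parameters.

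## I. Introduction

Data stored in a long DNA molecule is usually retrieved by shotgun sequencing. The sequencer returns many short *reads* taken from unknown positions, and the decoder must recover the data without being told how they fit together.

Lander and Waterman [1] analysed the coverage and overlaps of random reads, and Motahari *et al.* [2] found the read length and coverage needed to assemble a random string. Ravi *et al.* [3] allowed the string to be a codeword. For noiseless reads of length $\bar L\log n$ at coverage depth $c$, they showed that the capacity is $1-e^{-c(1-1/\bar L)}$.

Narayanan, Krishnan and Parekh [4] modelled base calls of low quality as independent erasures of probability $\delta$, and named the resulting channel $\mathsf{SSE}(\delta)$. Their main theorem states that, when $\bar L(1-\delta)>1$, all rates below

$$
\left(1-e^{-c(1-\delta)}\right)-(1-\delta)\left(e^{-c\left(1-\frac1{\bar L(1-\delta)}\right)}-e^{-c}\right) \tag{1}
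$$

are achievable. Ali *et al.* [5] gave an upper bound on the capacity, which is not tight in general. For non-overlapping fragments with substitution errors, Liu and Raviv [6] recently found the exact capacity.

The work [4] also compares two ways of losing a fraction $\delta$ of a read: erasing scattered symbols and shortening the read. This suggests asking which $(1-\delta)L$ bits of information about a fragment are the most useful to keep. Raw symbols are wasteful, since overlapping reads repeat some positions and all miss others.

In the present work, we place a *front end* between the sampling and the erasures, and optimize over it. The front end acts on fragments, so it cannot be absorbed into the encoder. The model covers the separate compression of reads, and it gives a benchmark for sequencers whose measurements mix several bases. We find the optimal capacity for any data-independent erasure law whose unerased fraction has a limiting distribution. For independent erasures, we also find the largest possible gain over $\mathsf{SSE}(\delta)$. We do not determine the capacity of $\mathsf{SSE}(\delta)$ itself.

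Several ingredients come from earlier work. Merging reads that overlap in at least $\log n$ symbols is the idea behind the converse in [3]. Approximating the law of a read by a member of a small family goes back to Han and Verdú [7], and is central to [6]. Minima over cuts arise in the same way when separate relays compress their observations [8]. We handle a random matrix by passing to a linearly independent subset, following Zyablov and Pinsker [9], and we use Forney's concatenation [10]. The queueing formulas are classical [11], [12].

Section II gives the model and the results. Sections III and IV prove the achievability and the converse. Section V makes the comparison with $\mathsf{SSE}(\delta)$, and Section VI concludes.

*Notation:* Strings are underlined and indexed from $0$. We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $a^+=\max(a,0)$. Logarithms written $\log$ have base 2. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$.

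## II. Channel Description and Main Results

Fix $c>0$ and $\bar L>1$. Let $L=\lceil\bar L\log n\rceil$ and $K=\lfloor cn/L\rfloor$. A uniformly chosen message is encoded as $\underline x\in\{0,1\}^n$. The channel draws independent uniform starting positions $S_1,\dots,S_K\in[0:n-1]$ and forms the *fragments*

$$
\tilde{\underline y}_i=(x_{S_i},\dots,x_{S_i+L-1}),
$$

with the indices of $\underline x$ taken modulo $n$.

Fragment $i$ has a set $E_i\subseteq[0:L-1]$ of unerased coordinates. We call $u_i=|E_i|$ the *size* of read $i$. The sets $E_i$ are i.i.d. and independent of everything else, and we assume that $u_1/L$ converges in distribution to a random variable $\Theta$. Independent erasures of probability $\delta$ give $\Theta=1-\delta$.

A *linear front end* is a matrix $A\in\mathbb F_2^{L\times L}$. The read $\underline y_i$ is then $A\tilde{\underline y}_i$, with the coordinates outside $E_i$ replaced by $\perp$. With $A=I$ and independent erasures, this is $\mathsf{SSE}(\delta)$. The order of the reads carries no information, since they are i.i.d. given $\underline x$.

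A *general front end* works in $KL$ steps. In each step it selects a function $f:\{0,1\}^L\to\{0,1\}$ and a fragment $i$ that has been selected $a<L$ times before. The output is $f(\tilde{\underline y}_i)$ if $a\in E_i$, and $\perp$ otherwise. The selections may depend on the codebook, on all earlier outputs, and on independent randomness shared with the decoder.

A rate $R$ is achievable if there are codes with at least $2^{nR}$ messages and vanishing average error probability. Let $C^\star$ be the supremum of the rates achievable with general front ends, and let $C_{\mathsf{SSE}(\delta)}$ be the capacity of $\mathsf{SSE}(\delta)$. Put

$$
\lambda=c/\bar L,\qquad D=\bar L-1,\qquad \beta=(\bar L\Theta-1)^+,
$$

and let $W$ be the unique locally bounded solution of

$$
W(x)=1+\lambda\int_0^x \Pr(\beta>y)\,W(x-y)\,dy,\qquad x\ge0. \tag{2}
$$

**Theorem 1.** *For $c>0$, $\bar L>1$ and any erasure law as above, $C^\star=1-1/W(D)$. In particular, if $\Theta=1-\delta$ and $b=\bar L(1-\delta)-1>0$, then*

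$$
C^\star=1-\left(\sum_{j=0}^{\lfloor D/b\rfloor}\frac{\big(-\lambda(D-jb)\big)^j}{j!}\,e^{\lambda(D-jb)}\right)^{-1}. \tag{3}
$$

*Moreover, the following hold.*

*a) For each $R<C^\star$, a fraction $1-o(1)$ of the invertible matrices $A$ admit a code of rate at least $R$ with error probability $o(1)$. The description length, encoding time and decoding time of the code are polynomial in $n$, with an exponent depending on $R$ and the channel parameters.*

*b) For each $R>C^\star$, the error probability tends to 1 for every sequence of general front ends and codes of rate at least $R$.*

**Theorem 2.** *Consider independent erasures with $0<\delta<1$ and $b=\bar L(1-\delta)-1>0$. Then $C_{\mathsf{SSE}(\delta)}\le 1-e^{-c(1-\delta)}$ and*

$$
1-e^{-\lambda b}\ \le\ C_{\mathsf{SSE}(\delta)}\ <\ C^\star\ <\ \min\{1,\lambda b\}. \tag{4}
$$

*Consequently $1<C^\star/C_{\mathsf{SSE}(\delta)}<e/(e-1)$. The supremum of this ratio over all such $(c,\bar L,\delta)$ is $e/(e-1)$.*

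**Remark 1.** At $\delta=0$, formula (3) is the capacity $1-e^{-c(1-1/\bar L)}$ of [3]. If $\Theta=1-\delta$ and $\bar L(1-\delta)\le1$, then $W\equiv1$ and $C^\star=0$. Taking $E_i$ to be the first $\lfloor(1-\delta)L\rfloor$ coordinates shows that (3) is also the capacity when each read is compressed separately to that many bits.

**Remark 2.** The rate (1) is not achievable in general. At $(c,\bar L,\delta)=(1,1.75,0.3)$ it equals $0.178\ldots$, whereas (4) gives $C^\star<0.129$. (The upper bound of [5] is about $0.34$ there.) More generally, fix any $c>0$ and $0<\delta<1$, and let $\bar L$ decrease to $1/(1-\delta)$. Then $\lambda b\to0$, while (1) tends to $1-e^{-c(1-\delta)}-(1-\delta)(1-e^{-c})>0$. The proof of [4, Lemma 4] counts the reads whose underlying fragments match a given string, and omits those that become compatible through their own erasures. We use no result of [4].

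As an example of the gain, at $(c,\bar L,\delta)=(2,10,0.5)$ we have $C_{\mathsf{SSE}(\delta)}<0.633$, while $C^\star=0.702\ldots$. For fixed $\bar L$ and $\delta$ with $b>0$, formula (3) gives $1-C^\star\sim e^{-c(1-1/\bar L)}$ as $c\to\infty$, just as if there were no erasures.

The reason a dam appears is as follows. Measure lengths in units of $\log n$. A read spends one unit of its information on its location. After mixing, its remaining $\beta$ units can be used anywhere along the last $D$ units of the fragment. Scanning $\underline x$ from left to right, we thus receive information in batches at rate $\lambda$, use it at unit speed, and can hold at most $D$ units in reserve.

## III. Achievability (Proof of Theorem 1a)

We treat two cases together. In the *mixed case*, $A$ is uniform over all $L\times L$ binary matrices, and the target rate is $\rho=1-1/W(D)$. In the *plain case*, $A=I$ and $\rho=1-e^{-\lambda\mathbb E\beta}$. The plain case gives the first inequality in (4).

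### A. Outline of the Coding Scheme

Let $k=\lceil\log n\rceil$. Fix a large integer $t$, and put $N=tk$ and $\nu=\lfloor n/N\rfloor$. The first $\nu N$ positions of $\underline x$ are divided into $\nu$ consecutive *blocks* of length $N$. For the code we may assume $\rho>0$. Fix $0<\epsilon<\rho/3$, and take $t$ large enough that $\epsilon t\ge3$ and Lemma 1 below applies.

- **Codebook:** Let $Q=2^{\lfloor(\rho-2\epsilon)N\rfloor}$, so that $Q\ge n$. For each $r\in[\nu]$ and $a\in\mathbb F_Q$, draw an independent uniform table entry $\underline z_{r,a}\in\{0,1\}^N$. Also draw $n-\nu N$ uniform padding bits.
- **Encoder:** Apply a Reed–Solomon code over $\mathbb F_Q$ of length $\nu$ and dimension $\lceil(1-3\epsilon)\nu\rceil$, obtaining $(a_1,\dots,a_\nu)$. Write $\underline z_{r,a_r}$ in block $r$, and append the padding.
- **Decoder:** Find the table entries that are supported by enough reads, and then correct the erasures in the outer code.

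### B. Placements and Scores: Definitions and Terminology

**Definition 1 (Placement).** A *placement* $\mathcal P$ is a list of pairs $(s_j,i_j)$, $j\in[m]$. Here $s_1\le\dots\le s_m$ are integer offsets, and each $i_j$ is the index of a read of size at least $k$. The *tail* of entry $j$ is $J_j=[s_j+k:s_j+L-1]$.

The *true placement* $\mathcal P_{\rm all}$ consists of all pairs $(S_i,i)$ with $u_i\ge k$. Its restriction to the fragments lying inside block $r$, with offsets measured from the start of that block, is denoted by $\mathcal P_r$.

**Definition 2 (Anchor).** The *anchor* $P_i$ of read $i$ is $[0:k-1]$ in the mixed case. In the plain case it is the set of the $k$ smallest elements of $E_i$, or $[0:k-1]$ if $u_i<k$.

**Definition 3 (Score).** The *score* $F$ of a placement is $G$ in the mixed case and $H$ in the plain case, where

$$
G(\mathcal P)=\min_{T\subseteq[m]}\Big\{\Big|\bigcup_{j\in T}J_j\Big|+\sum_{j\notin T}(u_{i_j}-k)\Big\},\qquad
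H(\mathcal P)=\Big|\bigcup_{j\in[m]}\big(s_j+(E_{i_j}\setminus P_{i_j})\big)\Big|.
$$

Adding an entry raises either score by an amount between $0$ and $L$. The score $G$ is subadditive under unions of placements, and $G(\mathcal P_r)\le N$.

**Definition 4 (Candidate).** Let $m_0=\lceil2\lambda t/\epsilon\rceil$. A placement is *admissible* if it has at most $m_0$ entries, its offsets are distinct elements of $[0:N-L]$, and its score is at least $(\rho-\epsilon)N$.

For $\underline z\in\{0,1\}^N$, write $\underline z[s]=(z_s,\dots,z_{s+L-1})$. A placement *fits* $\underline z$ if, for every $j$, the string $A\underline z[s_j]$ agrees with $\underline y_{i_j}$ on $E_{i_j}$. The set $\mathcal Z$ of *candidates* consists of the strings fitted by some admissible placement.

### C. Concentration Results and Bounds on Quantities

The inequalities used below are listed in Appendix A.

**Lemma 1.** *In either case, for every $\epsilon>0$ and every sufficiently large $t$, w.h.p. all but at most $\epsilon\nu$ blocks satisfy $|F(\mathcal P_r)-\rho N|\le\epsilon N$.*

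*Proof.* All blocks have the same score distribution. We first show that

$$
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \big|\mathbb E F(\mathcal P_1)/N-\rho\big|=0. \tag{5}
$$

In the mixed case, consider the points $(S_i/k,(u_i-k)^+/k)$ with $S_i\le N-L$. They converge in distribution to a Poisson process $(\tau_j)$ of rate $\lambda$ on $[0,t-\bar L]$, with independent marks $\beta_j$ distributed as $\beta$. Define

$$
g=\min_T\Big\{\mathrm{Leb}\Big(\bigcup_{j\in T}[\tau_j,\tau_j+D]\Big)+\sum_{j\notin T}\beta_j\Big\}. \tag{6}
$$

The quantity $G(\mathcal P_1)/k$ is this same function of the finite-$n$ points, with $(L-k)/k$ in place of $D$. Points with mark zero do not affect it. The function is continuous in the points, the marks and $D$, and its values here are at most $t$. Hence $\mathbb EG(\mathcal P_1)/k\to\mathbb Eg$. Appendix B proves that

$$
\lim_{t\to\infty}\mathbb Eg/t=1-1/W(D), \tag{7}
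$$

which gives (5).

In the plain case, each position in $[L:N-L]$ is counted by $H(\mathcal P_1)$ with probability

$$
1-\big(1-\mathbb E(u_1-k)^+/n\big)^K\longrightarrow 1-e^{-\lambda\mathbb E\beta}.
$$

At most $2L$ positions remain, so (5) holds again.

Deleting a read changes $F(\mathcal P_1)$ by at most $L$, and only if its fragment starts in block 1. The Efron–Stein inequality therefore gives

$$
\mathrm{Var}\,F(\mathcal P_1)\le K(N/n)L^2\le cNL.
$$

By (5) and Chebyshev's inequality, for large $t$ and then large $n$, a given block violates the claimed bound with probability at most $\epsilon/2$. Deleting a read changes the number of violating blocks by at most one. That number thus has variance at most $K=o(\nu^2)$, and Chebyshev's inequality completes the proof. ∎

**Lemma 2.** *Let $\underline x$ be uniform. For $\underline v\in\{0,1\}^L$, let $M_{\underline v}$ be the number of $i\in[K]$ such that $\tilde{\underline y}_i$ agrees with $\underline v$ on $P_i$. Then w.h.p. $M_{\underline v}\le L^2$ for all $\underline v$.*

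*Proof.* Fix $\underline v$ and a $k$-element set $P\subseteq[0:L-1]$. Say that a starting position *matches* if the fragment there agrees with $\underline v$ on $P$. Divide $[0:n-L]$ into residue classes modulo $L$. Within one class the matches are independent, and their expected number is at most $n2^{-k}\le1$. So a class contains $L$ or more matches with probability at most $1/L!$.

Since $L4^L/L!\to0$, w.h.p. every pair $(\underline v,P)$ has at most $L^2$ matches, including the $L-1$ positions that wrap around. Condition on such an $\underline x$ and on the erasure patterns. Then $M_{\underline v}$ is a sum of independent indicators with mean at most $KL^2/n\le cL$. Thus $\Pr(M_{\underline v}\ge L^2)\le(ec/L)^{L^2}$, and a union bound over $\underline v$ finishes the proof. ∎

The next lemma is the main step. All reads share one matrix, so the checks that they impose are not independent. We show that each linear dependence among the checks determines a whole tail of the candidate.

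**Lemma 3.** *Let $\underline x$ be uniform. In either case, w.h.p. $|\mathcal Z|\le n\,2^{(1-\rho+\epsilon)N}$.*

*Proof.* Condition on $\underline x$, the starting positions and the erasure patterns, and assume the conclusion of Lemma 2. The set of admissible placements is now fixed.

*Mixed case.* Given $\underline z$ and an admissible placement, put $\underline e_j=\underline z[s_j]+\tilde{\underline y}_{i_j}$. The placement fits $\underline z$ exactly when $A\underline e_j$ vanishes on $E_{i_j}$ for every $j$. Let

$$
T=\{j:\ \underline e_j\in\mathrm{span}(\underline e_1,\dots,\underline e_{j-1})\}.
$$

The vectors $\underline e_j$ with $j\notin T$ are linearly independent, so their images under $A$ are independent and uniform. Hence

$$
\Pr(\text{the placement fits }\underline z)\le 2^{-\sum_{j\notin T}u_{i_j}}. \tag{8}
$$

For each $j\in T$, there are coefficients $\alpha_{jh}\in\mathbb F_2$ such that

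$$
z_{s_j+a}+\tilde y_{i_j,a}=\sum_{h<j}\alpha_{jh}\big(z_{s_h+a}+\tilde y_{i_h,a}\big),\qquad a\in[0:L-1]. \tag{9}
$$

Fix $m$, the offsets, the set $T$ and the coefficients. There are at most $(m_0+1)N^{m_0}2^{m_0+m_0^2}$ choices of these. Fix also the indices $i_j$ for $j\notin T$. We count the pairs $(\underline z,(i_j)_{j\in T})$ satisfying (9) by scanning the positions $p=0,\dots,N-1$. At position $p$ we do the following.

1. If $p=s_j+k$ for some $j\in T$, we choose $i_j$. All $i_h$ with $h<j$ are already known, as are $z_0,\dots,z_{p-1}$. Thus (9) for $a<k$ determines the first $k$ symbols of $\tilde{\underline y}_{i_j}$. By Lemma 2, there are at most $L^2$ choices.
2. We then choose $z_p$. If $p\in J_j$ for some $j\in T$, then (9) with $a=p-s_j$ determines $z_p$, because $s_h<s_j$ for $h<j$. Otherwise there are at most two choices.

The number of pairs is therefore at most $L^{2m}2^{N-|\bigcup_{j\in T}J_j|}$. If any of them gives an admissible placement, the definition of $G$ implies

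$$
\Big|\bigcup_{j\in T}J_j\Big|+\sum_{j\notin T}u_{i_j}\ \ge\ (\rho-\epsilon)N+k(m-|T|).
$$

By (8), these pairs contribute at most $L^{2m}2^{(1-\rho+\epsilon)N}2^{-k(m-|T|)}$ to $\mathbb E|\mathcal Z|$. The indices outside $T$ can be chosen in at most $K^{m-|T|}\le2^{k(m-|T|)}$ ways. Summing over all choices gives

$$
\mathbb E|\mathcal Z|\le(\log n)^{O(1)}\,2^{(1-\rho+\epsilon)N},
$$

and Markov's inequality gives the claim.

*Plain case.* Fix $m$, the offsets and the numbers $h_j=\max P_{i_j}$, in one of $(\log n)^{O(1)}$ ways. Scan $\underline z$ from left to right, and choose $i_j$ just after position $s_j+h_j$. Its fragment must agree on its anchor with symbols already chosen, so Lemma 2 leaves at most $L^2$ choices. Every position counted by $H$ is then determined by a read chosen earlier. Hence each candidate is specified by $m$ choices of a read and at most $(1-\rho+\epsilon)N$ free bits. This gives $|\mathcal Z|\le(\log n)^{O(1)}2^{(1-\rho+\epsilon)N}$. ∎

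### D. Decoding Algorithm

1. For each table entry $\underline z_{r,a}$, decide whether it lies in $\mathcal Z$ by trying every admissible placement.
2. For each $r$, if exactly one $a$ has $\underline z_{r,a}\in\mathcal Z$, set $\hat a_r=a$. Otherwise set $\hat a_r=\perp$.
3. Apply Reed–Solomon erasure decoding to $(\hat a_1,\dots,\hat a_\nu)$.

The table has $\nu Q$ entries, and there are $O((NK)^{m_0})$ admissible placements. Both numbers are polynomial in $n$, since $t$ and $m_0$ are constants.

### E. Detailed Proof of Achievability

Fix the message, and average over the codebook and $A$. Then $\underline x$ is uniform, and the table entries not used in $\underline x$ are independent of $\mathcal Z$. By Lemma 3, the probability that any unused entry is a candidate is at most

$$
\nu Q\,n\,2^{-(\rho-\epsilon)N}+o(1)\le n^22^{-\epsilon N}+o(1)=o(1).
$$

The true placement $\mathcal P_r$ always fits block $r$. It can fail to be admissible in three ways.

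- Its score is too small. By Lemma 1, w.h.p. this affects at most $\epsilon\nu$ blocks.
- It has more than $m_0$ entries. This affects at most $K/m_0\le\epsilon\nu$ blocks for large $n$, since $K/\nu\to\lambda t$.
- Two of its offsets coincide. The expected number of coinciding pairs is at most $K^2/n=o(\nu)$, so w.h.p. this affects at most $\epsilon\nu$ blocks.

Thus w.h.p. the outer decoder sees no errors and at most $3\epsilon\nu$ erasures, and it succeeds. The rate tends to $(1-3\epsilon)(\rho-2\epsilon)$, which can be made arbitrarily close to $\rho$.

A uniform matrix is invertible with probability more than $1/4$. So in the mixed case the error probability still vanishes when averaged over invertible $A$ only. By Markov's inequality, a fraction $1-o(1)$ of these matrices admit a codebook with error probability $o(1)$. This proves the assertion of Theorem 1a for all $R<1-1/W(D)$. The plain case proves $C_{\mathsf{SSE}(\delta)}\ge1-e^{-\lambda b}$. ∎

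## IV. Converse (Proof of Theorem 1b)

Fix the erasure patterns and the shared randomness, so that the front end and the decoder are deterministic. Let $V_i\subseteq[0:L-1]$ be fixed sets such that every function giving an unerased output of fragment $i$ depends only on the coordinates in $V_i$. We may always take $V_i=[0:L-1]$. For $\mathsf{SSE}(\delta)$ we may take $V_i=E_i$.

Let $\mathcal V=\bigcup_i(S_i+V_i)$, viewed as a set of integers without wrap-around. For $T\subseteq[K]$, define

$$
\mathrm{val}(T)=\Big|\mathcal V\cap\bigcup_{i\in T}[S_i+k:S_i+L-1]\Big|+\sum_{i\notin T}(u_i-k)^+ .
$$

**Lemma 4.** *For every code of rate at least $R$ and every $\xi\ge0$, the probability of correct decoding is at most*

$$
2^{\,\xi-nR+o(n)}+\Pr\Big(\min_T\mathrm{val}(T)>\xi\Big)+o(1),
$$

*where the $o(\cdot)$ terms depend only on $n$, $c$ and $\bar L$.*

*Proof.* Let the *transcript* $\pi$ be the sequence of unerased outputs. It determines all selections made by the front end, and the decoded message. Let $\mathcal R_i(\pi)$ be the set of words consistent with the outputs of fragment $i$ in $\pi$. The transcript equals $\pi$ exactly when $\tilde{\underline y}_i\in\mathcal R_i(\pi)$ for all $i$.

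Let $p_{\underline x}$ be the law of one fragment of $\underline x$. Let $\underline w_i$ consist of the first $k$ symbols of $\tilde{\underline y}_i$, and let $\langle\underline w_i\rangle$ be the set of length-$L$ words with this prefix.

*Step 1: an auxiliary sample.* Draw $n'=\lceil n/\log^2n\rceil$ further independent fragments of $\underline x$, and let $\hat p$ be their empirical law. Put

$$
\eta=16\ln n/n',\qquad \Gamma=2+\eta2^k=O(\log^3n).
$$

For a fixed set $\mathcal R$, consider the inequality

$$
p_{\underline x}(\mathcal R)\le2\hat p(\mathcal R)+\eta. \tag{10}
$$

It is trivial if $p_{\underline x}(\mathcal R)\le\eta$. Otherwise the Chernoff bound shows that it fails with probability at most $e^{-n'\eta/8}=n^{-2}$. Given $\underline x$, the sample is independent of the $K$ fragments. So, with probability at least $1-2K/n^2$, inequality (10) holds for all $2K$ sets $\mathcal R_i(\pi)$ and $\langle\underline w_i\rangle$.

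*Step 2: islands.* Let $T$ minimize $\mathrm{val}$, and sort its fragments by starting position, breaking ties by index. A fragment of $T$ is *linked* if it starts at most $L-k$ positions after its predecessor in this order. Otherwise it is a *head*. An *island* is a head together with the chain of linked fragments that follows it.

The *shape* $\sigma$ records $T$, and the predecessor and gap of each linked fragment. It determines the relative positions within each island. The *content* records $\underline w_i$ for each head $i$. For each island, it also records the symbols of $\underline x$ at all later positions that lie in $S_i+V_i$ for some member $i$ of that island. Let $\phi(\sigma)$ be the total number of these later positions.

The later positions of an island lie in the union of its members' tails. These unions are disjoint for different islands. Thus, when $\mathrm{val}(T)\le\xi$,

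$$
\phi(\sigma)+\sum_{i\notin T}(u_i-k)^+\le\xi. \tag{11}
$$

The shape and content determine $\tilde{\underline y}_i$ on $V_i$ for each $i\in T$. Call a triple (shape, content, transcript) *valid* if (11) holds and the outputs of the fragments in $T$ are those dictated by the content.

Let $\kappa(\sigma)$ be the number of linked fragments. For a fixed shape, the starting positions of the heads and of the fragments outside $T$, together with the differences modulo $n$ along the links, are independent and uniform. Given $\underline x$, a specified triple therefore occurs with probability at most

$$
n^{-\kappa(\sigma)}\prod_{i\text{ head}}p_{\underline x}(\langle\underline w_i\rangle)\prod_{i\notin T}p_{\underline x}(\mathcal R_i(\pi)).
$$

*Step 3: summation.* Let $\mathcal E$ be the event that decoding is correct, (10) holds for the $2K$ sets, and $\min_T\mathrm{val}(T)\le\xi$. Each transcript is decoded to at most one message. Bounding the probability of each value of the sample by 1, we obtain

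$$
2^{nR}\Pr(\mathcal E)\le\sum_{\text{samples}}\ \sum_{\text{valid triples}}n^{-\kappa(\sigma)}\prod_{i\text{ head}}\big(2\hat p(\langle\underline w_i\rangle)+\eta\big)\prod_{i\notin T}\big(2\hat p(\mathcal R_i(\pi))+\eta\big). \tag{12}
$$

We first sum over transcripts. Since $2^{(u_i-k)^+}2^{k-u_i}\ge1$,

$$
2\hat p(\mathcal R_i(\pi))+\eta\le\Gamma\,2^{(u_i-k)^+}q_i(\pi),\qquad
q_i(\pi)=\frac2\Gamma\,\hat p(\mathcal R_i(\pi))+\frac{\eta2^k}{\Gamma}\,2^{-u_i}.
$$

Run the front end in the following experiment. The fragments in $T$ answer according to the content. Each other fragment is independently replaced, with probability $2/\Gamma$, by a draw from $\hat p$, and otherwise answers with fair coin flips. The transcript $\pi$ of a valid triple has probability $\prod_{i\notin T}q_i(\pi)$ in this experiment. Hence these products sum to at most 1.

Next we sum over contents. The sum over $\underline w_i$ gives a factor $\Gamma$ for each head, and the later positions give $2^{\phi(\sigma)}$. By (11), a fixed sample and shape thus contribute at most $n^{-\kappa(\sigma)}\Gamma^K2^\xi$ to (12).

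Each fragment is outside $T$, or is a head, or is linked in one of at most $KL\le cn$ ways. So $\sum_\sigma n^{-\kappa(\sigma)}\le(2+c)^K$. There are at most $2^{n'L}$ samples. Altogether,

$$
2^{nR}\Pr(\mathcal E)\le2^{n'L}(2+c)^K\Gamma^K2^\xi=2^{\,\xi+O(n\log\log n/\log n)}.
$$

Together with Step 1, this proves the lemma. ∎

Now let $\rho=1-1/W(D)$. Reads of size less than $k$ can be left outside $T$ at no cost, so $\min_T\mathrm{val}(T)\le G(\mathcal P_{\rm all})$. By subadditivity,

$$
G(\mathcal P_{\rm all})\le\sum_{r\in[\nu]}G(\mathcal P_r)+LK',
$$

where $K'$ is the number of fragments lying inside no block. This number is binomial with success probability at most $\bar L/t+o(1)$, so w.h.p. $LK'\le2c\bar Ln/t$. By Lemma 1, for large $t$ the sum over blocks is w.h.p. at most $(\rho+2\epsilon)n$. It follows that, for every $\epsilon>0$,

$$
G(\mathcal P_{\rm all})\le(\rho+\epsilon)n\quad\text{w.h.p.} \tag{13}
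$$

Given $R>\rho$, apply Lemma 4 with $\xi=n(\rho+R)/2$, and average over the erasure patterns and the shared randomness. By (13), the probability of correct decoding tends to zero. With Section III, this proves $C^\star=\rho$ and both parts of Theorem 1. Formula (3) is verified in Appendix B. ∎

## V. Comparison with the Unprocessed Channel (Proof of Theorem 2)

The first inequality in (4) was proved in Section III.

*The last inequality in (4).* With $\beta=b$, equation (2) becomes

$$
W(x)=1+\lambda\int_{(x-b)^+}^xW(y)\,dy. \tag{14}
$$

Thus $W(x)=e^{\lambda x}$ on $[0,b]$, and the right derivative at $x\ge b$ is $\lambda(W(x)-W(x-b))$. If $W$ is strictly increasing up to some $x\ge b$, this derivative is positive at $x$ and slightly beyond. So $W$ is strictly increasing everywhere, and

$$
C^\star=\lambda\int_{D-b}^D\frac{W(y)}{W(D)}\,dy<\lambda b.
$$

Also $C^\star<1$, since $W(D)$ is finite.

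*The bound $1-e^{-c(1-\delta)}$.* From now on take $A=I$ and $V_i=E_i$, so that $\mathcal V$ is the set of visibly covered positions, in the terminology of [4]. Its size has mean at most $n(1-e^{-c(1-\delta)})+o(n)$, and variance at most $KL^2$ by the Efron–Stein inequality. Since $\mathrm{val}([K])\le|\mathcal V|$, Lemma 4 gives $C_{\mathsf{SSE}(\delta)}\le1-e^{-c(1-\delta)}$.

*The middle inequality in (4).* Put $\gamma=(\lambda b-C^\star)/2$, and define

$$
\gamma_1=\frac{\gamma^2}{3(c+c^2)},\qquad \gamma_2=\tfrac12\gamma_1\delta^{c/\gamma_1}.
$$

Fix $0<\epsilon<\min\{\gamma,\gamma_2/2\}$. For $T\subseteq[K]$, let $U_T=\bigcup_{i\in T}[S_i+k:S_i+L-1]$. Choose $T$ to minimize $|U_T|+bk(K-|T|)$, so that $T$ depends only on the starting positions.

We have $\sum_i|(u_i-k)^+-bk|=o(n)$ w.h.p. By (13), w.h.p.

$$
|U_T|+bk(K-|T|)\le(C^\star+\epsilon)n.
$$

Since $bkK=\lambda bn+o(n)$ and $L-k\ge bk$ for large $n$, it follows that $(L-k)|T|\ge\gamma n$.

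Let $d_p$ be the number of intervals $[S_i:S_i+L-1]$ containing $p$. Then $\sum_{p\in U_T}d_p\ge\gamma n$. Each $d_p$ is binomial with mean at most $c$. By Markov's inequality, $\sum_pd_p^2\le3(c+c^2)n$ with probability at least $1/2$. When both bounds hold, the Cauchy–Schwarz inequality gives $|U_T|\ge\gamma_1n$.

Given the starting positions, the events $p\notin\mathcal V$ are independent and have probabilities $\delta^{d_p}$. As $\sum_pd_p\le cn$, Jensen's inequality gives

$$
\sum_{p\in U_T}\delta^{d_p}\ge|U_T|\,\delta^{cn/|U_T|}\ge2\gamma_2n.
$$

By Chebyshev's inequality, $|U_T\setminus\mathcal V|\ge\gamma_2n$ with conditional probability $1-o(1)$. Thus $\mathrm{val}(T)\le(C^\star-\gamma_2/2)n$ with probability at least $1/2-o(1)$. By Lemma 4, every rate above $C^\star-\gamma_2/2$ has error probability at least $1/2-o(1)$. Hence $C_{\mathsf{SSE}(\delta)}<C^\star$.

*The ratio.* For $y\ge0$ we have $\min\{1,y\}\le\frac e{e-1}(1-e^{-y})$, so (4) gives both bounds on the ratio.

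For sharpness, take an integer $m\ge2$, and set $\bar L=m^2$, $\delta=1-1/m$ and $c=m^2/(m-1)$. Then $\lambda b=1$ and $D=(m+1)b$. Equation (14) gives $W(x)\ge1+W(x-b)$ for $x\ge b$, so $W(D)\ge m+2$. Therefore

$$
\frac{C^\star}{C_{\mathsf{SSE}(\delta)}}\ge\frac{1-1/(m+2)}{1-e^{-m/(m-1)}}\longrightarrow\frac e{e-1}\qquad(m\to\infty).
$$

This completes the proof. ∎

## VI. Conclusion

We determined the largest rate that processing of individual reads can deliver on the shotgun sequencing channel with erasures. It depends on the erasure law only through the limiting distribution of the unerased fraction, and one linear map common to all reads attains it. For independent erasures with $0<\delta<1-1/\bar L$, the gain over unprocessed reads is strict and is less than a factor $e/(e-1)$.

Our matrices are random and dense, and the exponent of the decoding time grows as the rate approaches capacity. It would be useful to know how much of the gain is available with explicit or banded matrices, and with faster decoders.

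## Appendix A: Concentration Inequalities

The following facts are standard; see [13].

1. (Efron–Stein.) Let $Z$ be a square-integrable function of independent variables $X_1,\dots,X_K$. If $Z_i$ is any square-integrable function of the variables other than $X_i$, then $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$.
2. If $X$ is a sum of independent indicators with mean $\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$. For each integer $j\ge1$, also $\Pr(X\ge j)\le\mu^j/j!\le(e\mu/j)^j$.

## Appendix B: Proof of (7) and (3)

Consider an initially empty dam. Its level $Z$ falls at unit speed while positive, and jumps to $\min\{D,Z+\beta_j\}$ at time $\tau_j$. We first show that the minimum $g$ in (6) equals the total time for which the dam is nonempty.

Release the water in the order of its admission. Arrival $j$ contributes at most $\beta_j$, all of which leaves during $[\tau_j,\tau_j+D]$. So for every $T$, the expression in (6) is at least the nonempty time.

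For the reverse inequality, we construct $T$ separately in each maximal nonempty period. If no arrival of the period fills the dam, we put none of them in $T$, and the length of the period is the sum of their marks. Otherwise let $j^*$ be the last arrival that fills it, and put the arrivals of the period up to and including $j^*$ in $T$. Their intervals lie between the start of the period and $\tau_{j^*}+D$. The period continues beyond $\tau_{j^*}+D$ for exactly the sum of its later marks. In both cases, the contribution of the period to (6) is at most its length.

Now let the Poisson arrivals continue on $[0,\infty)$. Any gap longer than $D$ empties the dam, so $Z$ is regenerative with finite mean cycle length. Hence the limit

$$
\Psi(x)=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Pr(Z(s)\le x)\,ds
$$

exists [14, Ch. VI].

Fix $x\in[0,D]$. The bounded process $\min\{Z,x\}$ falls at unit speed when $0<Z\le x$, and is otherwise constant between arrivals. An arrival with mark $\beta$ that finds the level $z$ raises it by

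$$
\min\{\beta,(x-z)^+\}=\int_0^x\mathbb I_{\{\beta>y\}}\,\mathbb I_{\{z\le x-y\}}\,dy.
$$

Arrivals occur at rate $\lambda$, independently of the past. Equating the long-run mean rates of decrease and increase gives

$$
\Psi(x)-\Psi(0)=\lambda\int_0^x\Pr(\beta>y)\,\Psi(x-y)\,dy.
$$

By Grönwall's inequality, this equation has only one bounded solution for a given $\Psi(0)$. Thus $\Psi=\Psi(0)W$ on $[0,D]$. Since $\Psi(D)=1$, we get $\Psi(0)=1/W(D)$. The quantity $g$ differs by at most $D$ from the nonempty time in $[0,t-\bar L]$, which proves (7).

Finally, let $\beta=b>0$, and set $W=0$ on the negative axis. Equation (14) says that $W$ is continuous on $[0,\infty)$, that $W(0)=1$, and that its right derivative is $\lambda W(x)-\lambda W(x-b)$. Term-by-term differentiation shows that Erlang's sum

$$
W(x)=\sum_{j=0}^{\lfloor x/b\rfloor}\frac{\big(-\lambda(x-jb)\big)^j}{j!}\,e^{\lambda(x-jb)}
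$$

has these properties. This gives (3). ∎

## References

[1] E. S. Lander and M. S. Waterman, "Genomic mapping by fingerprinting random clones: A mathematical analysis," *Genomics*, vol. 2, no. 3, 1988.

[2] A. S. Motahari, G. Bresler, and D. N. C. Tse, "Information theory of DNA shotgun sequencing," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[3] A. N. Ravi, A. Vahid, and I. Shomorony, "Coded shotgun sequencing," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, no. 1, 2022.

[4] H. Narayanan, P. Krishnan, and N. Parekh, "On achievable rates for the shotgun sequencing channel with erasures," arXiv:2401.16342, 2024.

[5] M. I. Ali, H. Narayanan, and P. Krishnan, "A converse for the capacity of the shotgun sequencing channel with erasures," arXiv:2509.21216, 2025.

[6] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300, 2026.

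[7] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[8] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

[9] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Problemy Peredachi Informatsii*, vol. 17, no. 4, 1981.

[10] G. D. Forney, *Concatenated Codes*. MIT Press, 1966.

[11] A. K. Erlang, "The theory of probabilities and telephone conversations," *Nyt Tidsskrift for Matematik B*, vol. 20, 1909.

[12] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[14] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
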